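# Learning Graphs from Low-Pass Signals under Partial Observation: A Sharp Bandwidth Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Wai's robustness guarantee for graph learning with hidden nodes compares objective values, and its sampling condition becomes easier as the signal bandwidth $K$ decreases. We show that it cannot be upgraded to recovery of the true edges when $K$ is below half the average degree $d$. On sparse random graphs with continuously distributed weights, every estimator of the observed subgraph has expected F1 score at most $4K/(d+2K)+o(1)$. This holds for any number of noiseless signals, even if the hidden signals are revealed. It covers graphs that satisfy the sampling condition and have Laplacian condition number $1+o(1)$. The threshold is sharp: with $K\ge(1/2+\varepsilon)d$ and no hidden nodes, a weighted Erdős–Rényi graph can be recovered exactly.

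## 1. Introduction

Smoothness-based methods such as GL-SigRep [2] estimate a network by choosing a graph on which the recorded signals vary little. When some nodes are hidden, one can either model their influence [3] or ignore it. Nguyen and Wai [1] analyzed the second option. For signals spanned by the $K$ lowest Laplacian eigenvectors, they bound the loss in the GL-SigRep objective caused by observing only $n$ of the $N$ nodes. Their condition permits $n$ of order $K\ln K$. They interpret this as recovery of the true graph on the observed nodes, although the theorem itself concerns objective values.

The natural improvement would be a guarantee on the edges. However, the small bandwidth that makes subsampling harmless also removes information about the graph. This leads to our question: *how small can the bandwidth be before no method can recover the observed subgraph?*

The closest earlier work studies uniqueness given some eigenvectors. Segarra et al. [4] give sufficient conditions for recovery from an incomplete eigenbasis, and Sardellitti et al. [5] relate bandwidth to sparsity when the associated linear system has a unique solution. Babecki, Steinerberger and Thomas [6] describe the reweighted subgraphs that share the first $K$ eigenpairs of a given graph. Their dimension count, stated as a heuristic, predicts uniqueness from $K\approx d/2$. A truncation-based proxy for a recovery threshold appears in [7].

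Non-uniqueness alone does not prevent an estimator from finding nearly all the edges. Finite-sample lower bounds with hidden nodes, such as [8], vanish as the number of signals grows. Dimension counts are known to govern noiseless linear measurements [9], but eigenvectors are nonlinear functions of the weights. To our knowledge, no sharp threshold valid for all estimators was known. Our contributions are:

- We prove that every estimator has expected F1 score at most $4K/(d+2K)+o(1)$. The main tool is a bound on the information that $K$ exact eigenpairs reveal about the edge set.
- We prove that $(1/2+\varepsilon)d$ eigenpairs determine a weighted Erdős–Rényi graph among all graphs with no more edges. This establishes an asymptotic form of the heuristic in [6], without assuming a known support.
- We construct well-conditioned graphs that satisfy the sampling condition of [1], yet on which every estimator has vanishing F1 score.

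**Notations.** For a set $S$ of node pairs and $a\in\mathbb R^S$, let $\mathbf L(a)=\sum_{ij\in S}a_{ij}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top$. Negative entries of $a$ are allowed. Limits are as $N\to\infty$, and "w.h.p." means with probability $1-o(1)$. The letter $C$ denotes absolute constants.

## 2. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ have $N$ nodes, weighted adjacency matrix $\mathbf A$ and Laplacian $\mathbf L=\mathbf D-\mathbf A$. Its eigenvalues are $0=\lambda_1\le\dots\le\lambda_N$, with orthonormal eigenvectors $\mathbf v_k$. Put $\mathbf P_k=\mathbf v_k\mathbf v_k^\top$ and $\mathbf V_K=[\mathbf v_1,\dots,\mathbf v_K]$.

**A1.** Each pair $ij$ is an edge independently with probability $q_{ij}$. The edge weights are i.i.d., with a fixed density on $(0,1]$ bounded by $b$.

**A2.** Every node has expected degree $\sum_{j\ne i}q_{ij}=d$. For fixed $c_0,\gamma>0$,
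$$d/\ln N\to\infty,\qquad d\le N^{1-\gamma},\qquad c_0d/N\le q_{ij}\le dN^{-1+o(1)}.$$

These assumptions cover Erdős–Rényi graphs and balanced block models. The weights may be nearly constant, for example uniform on $[0.99,1]$. The graph is connected w.h.p., and its spectrum is then almost surely simple (Lemma 1).

**A3.** The signals are $\mathbf y_m=\sum_{k\le K}h(\lambda_k)\mathbf P_k\mathbf x_m$ for $m=1,\dots,M$. Here $K\ge2$, the passband response $h:\mathbb R\to\mathbb R$ is deterministic, and the excitations are independent of $\mathcal G$.

### 2.1. Graph Topology Learning

The observed set $\mathcal V_o$ is a uniformly random $n$-subset of $\mathcal V$, independent of everything else. Let $\mathcal E_o$ be the set of edges inside it.

GL-SigRep minimizes the Dirichlet energy of the signals over Laplacians of fixed trace. Let $J_p$ be this objective on $\mathcal V_o$, let $\mathbf L_p^\star$ be its minimizer, and let $\widetilde{\mathbf L}_p$ be the rescaled restriction of the fully observed solution. For $t,\delta\in(0,1)$, the sampling condition of [1] is
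$$\frac nN\ge\frac3{t^2}\max_i\|\mathbf V_K^\top\mathbf e_i\|_2^2\,\ln\frac K\delta. \tag{1}$$
Under (1), Theorem 1 of [1] states that, with probability at least $1-\delta$,
$$J_p(\widetilde{\mathbf L}_p)\le\frac{1+t}{c}\,\frac{\lambda_N}{\lambda_2}\,J_p(\mathbf L_p^\star)+O(\epsilon_{oh}/c). \tag{2}$$
The constants $c$ and $\epsilon_{oh}$ measure the weight that the full solution places inside $\mathcal V_o$ and across its boundary. At $n=N$ they are $1$ and $0$. Our proofs do not use (2).

An *estimator* is any randomized rule that outputs a set $\widehat{\mathcal E}$ of pairs in $\mathcal V_o$. It may use the model parameters, and in our lower bounds it may also use the signals at hidden nodes. As in the experiments of [1], accuracy is measured by the F1 score, here against the true edges:
$$F_1=\frac{2|\widehat{\mathcal E}\cap\mathcal E_o|}{|\widehat{\mathcal E}|+|\mathcal E_o|}\qquad(0/0:=0).$$

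## 3. Main Result

**I. Ideal Scenario.** The first result holds whenever the expected number of observed edges diverges.

**Theorem 1.** *Suppose A1–A3 hold, $K\le d/2$ and $n^2d/N\to\infty$. Then every estimator satisfies*
$$\mathbb E[F_1]\le\frac{4K}{d+2K}+o(1). \tag{3}$$
*The error term does not depend on the estimator, $M$, $h$ or the excitations.*

Thus $K=o(d)$ forces $\mathbb E[F_1]\to0$, and $\mathbb E[F_1]\to1$ requires $K\ge(1/2-o(1))d$. This applies to GL-SigRep with any regularizer and to methods that model the hidden nodes.

The maximum in (1) is at least $K/N$, so (1) implies $n\ge3K\ln K$. In this model, a recovery guarantee under (1) would therefore need $n\ge(3/2-o(1))d\ln d$.

*Proof Insight:* The $K$ eigenpairs consist of about $NK$ real numbers. This alone proves nothing, since one real number could encode the whole edge set. We show that the same eigenpairs belong to a signed graph with only $NK+o(dN)$ edges, and that passing to this graph does not compress volume much. The eigenpairs then reveal little more than the locations of those edges, which can account for only a fraction $2K/d+o(1)$ of $\mathcal E$. Appendix B gives the proof.

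The constant $1/2$ cannot be improved.

**Theorem 2.** *Suppose A1 and A2 hold with $\min q_{ij}=(1-o(1))d/N$, and let $K\ge(1/2+\varepsilon)d$ for a fixed $\varepsilon>0$. W.h.p., $\mathcal G$ is the only weighted graph on $\mathcal V$ with at most $|\mathcal E|$ edges whose Laplacian has $\lambda_2,\dots,\lambda_K$ as simple eigenvalues with eigenvectors $\mathbf v_2,\dots,\mathbf v_K$.*

*Consequently, suppose that $n=N$ and A3 holds with $h$ positive and strictly decreasing and with i.i.d. standard Gaussian excitations. Then some estimator recovers $\mathcal E$ exactly w.h.p., provided $M$ is sufficiently large in terms of $N$.*

*Proof Insight:* On the true support, the eigenvector equations are linear in the weights, and their coefficient matrix is a transposed rigidity matrix. We bound its nullity at the eigenvectors of a Hamilton path and transfer the bound to generic weights. A Galois symmetry among the eigenpairs removes the remaining nullity, and one further eigenpair excludes competing supports. Appendix C gives the proof.

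**II. Non-ideal Scenario.** A filter that does not vanish in the stopband can be inverted from exact, fully observed data. We therefore add noise:
$$\mathbf y_m=h(\mathbf L)\mathbf x_m+\sigma\mathbf n_m,\qquad \mathbf n_m\sim\mathcal N(\mathbf 0,\mathbf I)\text{ independently}. \tag{4}$$
As in [1], the sharpness ratio is $\eta_K=\max_{k>K}|h(\lambda_k)|/\min_{k\le K}|h(\lambda_k)|$.

**Corollary 1.** *In Theorem 1, replace the signals in A3 by (4). Suppose $|h|\le H$, $\|\mathbf x_m\|_2\le R$, and $\eta_K\le\eta$ w.h.p. Then (3) holds with $K$ replaced by*
$$K'=K+\frac{M(\eta HR)^2}{2\sigma^2N\ln(N/d)}.$$

Decreasing $\eta$ reduces the additional error term in [1, Corollary 1]. It also lowers this ceiling on the F1 score.

## 4. Examples

The following two statements are proved in Appendix D.

**Graphs Satisfying the Sampling Condition.** Let $d=\ln^2N$ and $a=(\ln N)^{-1/4}$. Split the nodes into $K$ equal blocks, where $2\le K\le d/2$, and set
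$$q_{ij}=\frac{(1-a)d}{N-1}+\frac{ad}{N/K-1}\,\mathbb 1\{i,j\text{ are in the same block}\}.$$
These probabilities satisfy A2.

**Proposition 1.** *Under A1 and for fixed $t,\delta$, this graph w.h.p. has $\lambda_N/\lambda_2=1+o(1)$ and satisfies (1) for every $n\ge N/\ln N$.*

For $K=2$, the bandwidth and the condition number in (2) are essentially as favorable as possible. Nevertheless, Theorem 1 gives $\mathbb E[F_1]\to0$ for every estimator and every such $n$.

**Dense Graphs.** With constant edge probabilities, a blind guess already has a positive F1 score. The relevant quantity is then the gain over guessing.

**Proposition 2.** *Suppose A1 and A3 hold and all $q_{ij}\ge q_0$ for a fixed $q_0>0$. For $n\ge2$, every estimator satisfies*
$$\mathbb E\sum_{e\in\widehat{\mathcal E}}\big(\mathbb 1\{e\in\mathcal E\}-q_e\big)\le O\Big(\sqrt{K\ln N/N}\Big)\binom n2 .$$

Condition (1) with $n=o(N)$ forces $K\ln N=o(N)$. For every bandwidth it permits in that regime, the gain per observed pair therefore vanishes.

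## 5. Conclusion

For the weighted random graphs studied here, robustness of the objective cannot yield recovery of the topology below bandwidth $d/2$. For Erdős–Rényi graphs under full observation, this threshold is exact. Theorem 2 gives neither an efficient algorithm nor a bound on $M$, and the lower bound needs continuously distributed weights. We do not know whether hidden nodes raise the threshold further, or whether the curve in (3) is attained below it.

## Appendix A: Generic Weights

Let $S$ be the edge set of a connected graph on $\mathcal V$. Call $w\in(0,\infty)^S$ *generic* if its entries are algebraically independent over $\mathbb Q$. The weights in A1 are almost surely generic. For $J\subseteq\{2,\dots,N\}$, use the eigenvectors of $\mathbf L(w)$ to define
$$\Sigma_J(w)=\{a\in\mathbb R^S:\mathbf L(a)\mathbf P_k=\mathbf 0\text{ for all }k\in J\}.$$

**Lemma 1.** *Let $w$ be generic.*

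*(a) The spectrum of $\mathbf L(w)$ is simple. Every permutation of the pairs $(\lambda_k,\mathbf P_k)$, $k\ge2$, is induced by an automorphism of $\mathbb Q(w,\lambda_2,\dots,\lambda_N)$ that fixes $w$.*

*(b) The dimension of $\Sigma_J(w)$ depends only on $S$ and $|J|$; call it $\nu_S(|J|)$. At any nonnegative $w'\in\mathbb R^S$ with simple spectrum, $\dim\Sigma_J(w')\ge\nu_S(|J|)$.*

*(c) If $\nu_S(k)>0$, then $\nu_S(k+1)<\nu_S(k)$.*

*Proof.* (a) Let $\chi(x)=\det(x\mathbf I-\mathbf L(w))/x$. We show by induction on $N$ that $\chi$ is irreducible over $\mathbb Q(w)$ with full symmetric Galois group. The case $N=2$ is trivial.

The polynomial $\chi$ is monic in $x$, homogeneous in $(x,w)$, and of degree at most one in each $w_e$. In a factorization into two monic factors over $\mathbb Q[w]$, each $w_e$ therefore occurs in at most one factor. For adjacent edges $e,f$, setting the other weights to zero gives
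$$x^{N-3}\big(x^2-2(w_e+w_f)x+3w_ew_f\big).$$
The quadratic is irreducible, so $w_e$ and $w_f$ occur in the same factor. By connectivity, all weights occur in one factor. The other is a power of $x$, and equals $1$ because $\chi(0)\ne0$. By Gauss's lemma, $\chi$ is irreducible. Its roots are thus distinct and its Galois group is transitive.

We use the reduction theorem [10]: if a monic polynomial over a unique factorization domain has distinct roots modulo a prime ideal, then the Galois group of the reduction embeds in the original group as a permutation group. Choose a node whose deletion leaves the graph connected, and set its incident weights to zero. Then $\chi$ becomes $x\chi_0(x)$, where $\chi_0$ is the polynomial of the smaller graph. By induction, the group of $\chi$ contains the full stabilizer of one root. Being transitive, it is the full symmetric group.

Finally, $\mathbf P_k$ is the adjugate of $\lambda_k\mathbf I-\mathbf L(w)$ divided by its trace. Automorphisms therefore permute the projectors along with the eigenvalues.

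(b) Field isomorphisms preserve ranks. Apply this to (a), and to the isomorphism between the splitting fields of any two generic vectors. The inequality follows by approaching $w'$ through generic vectors, since nullity cannot decrease in a limit.

(c) Suppose $\nu_S(k+1)=\nu_S(k)$ and $|J|=k$. Then $\Sigma_{J\cup\{j\}}=\Sigma_J$ for every $j$. Each $a\in\Sigma_J$ thus has $\mathbf L(a)=\mathbf 0$, so $a=0$. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

Write $\ell=NK$ and $\theta(w)=(\lambda_k,\mathbf P_k)_{k=2}^K$. Define the linear map
$$\mathbf R_wa=(\mathbf L(a)\mathbf v_2,\dots,\mathbf L(a)\mathbf v_K),\qquad a\in\mathbb R^S.$$
A *basis* is a set $B\subseteq S$ that indexes a basis of its column space. In particular, $|B|\le\ell$.

Fix a generic $w$ and a basis $B$. By Lemma 1(b), the rank is constant near $w$, so $B$ remains a basis there. For each $u\in\mathbb R^{S\setminus B}$, the equations
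$$z_{S\setminus B}=u,\qquad \mathbf R_wz=\mathbf R_ww$$
have a unique solution $z=z(w,u)$, which is locally smooth in $w$ and affine in $u$. Put
$$\boldsymbol\Delta=\mathbf L(w-z),\qquad \mathbf C_k=\sum_{j>K}\frac{\mathbf P_j}{\lambda_j-\lambda_k},\qquad \mathbf W(u)=\bigoplus_{k=2}^K\boldsymbol\Delta\mathbf C_k,$$
$$\Phi(u)=\det\frac{\partial z_B}{\partial w_B},\qquad \Psi(u)=\det(\mathbf I-\mathbf W(u)).$$
Since $\boldsymbol\Delta\mathbf V_K=\mathbf 0$, the matrix $\boldsymbol\Delta$ preserves $\mathcal U=\operatorname{span}(\mathbf V_K)^\perp$.

**Lemma 2.** *(a) The range of $\mathbf R_w$ is invariant under $\mathbf W(u)$, and $\Phi(u)$ is the determinant of $\mathbf I-\mathbf W(u)$ on that range. Hence $\Phi$ and $\Psi$ are polynomials of degree at most $\ell$, both equal to $1$ at $u=w_{S\setminus B}$.*

*(b) If $\Psi(u)\ne0$, then $\lambda_2,\dots,\lambda_K$ are simple eigenvalues of $\mathbf L(z)$, with eigenvectors $\mathbf v_2,\dots,\mathbf v_K$.*

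*Proof.* Differentiate $\mathbf L(w-z)\mathbf v_k=\mathbf 0$ along a direction $\dot w$ supported on $B$. Modulo $\operatorname{span}(\mathbf V_K)$, first-order perturbation gives $\dot{\mathbf v}_k=-\mathbf C_k\mathbf L(\dot w)\mathbf v_k$. Therefore
$$\mathbf R_w\dot z=(\mathbf I-\mathbf W(u))\mathbf R_w\dot w .$$
The vector $\dot z$ is supported on $B$, and $\mathbf R_w$ maps $\mathbb R^B$ isomorphically onto its range. This proves (a).

On $\mathcal U$ we have $(\mathbf I-\boldsymbol\Delta\mathbf C_k)(\mathbf L(w)-\lambda_k\mathbf I)=\mathbf L(z)-\lambda_k\mathbf I$. If $\Psi(u)\neq0$, this operator is invertible on $\mathcal U$. On $\operatorname{span}(\mathbf V_K)$ the two Laplacians agree, which proves (b). ∎

Now fix integers $N\le r\le s\le N^2$ with $\ell\le s$, and assume $N\ge8$. Call a connected graph with at most $s$ edges and weights in $(0,1]$ *admissible* if either $r\ge\ell$, or some $\bar\lambda>\lambda_K$ satisfies
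$$81(s/r)^2K\,\|\mathbf L-\bar\lambda\mathbf I\|_F^2\le r(\bar\lambda-\lambda_K)^2. \tag{5}$$

**Lemma 3.** *If $w$ is generic and admissible, there are a basis $B$ and a vector $u\in(N^{-16}\mathbb Z)^{S\setminus B}$ with at most $4r$ nonzero entries such that*
$$\|z(w,u)\|_2\le\rho:=5s^{3/2}/r,\qquad \Psi(u)\ne0,\qquad |\Phi(u)|\ge\tfrac12\,4^{-\ell}N^{-14r}.$$

*Proof.* **Step 1: a sparse solution.** We use the dual set spectral sparsification lemma of [11, §3], with the standard basis as the second set. It gives the following. If $\mathbf Q\in\mathbb R^{p\times|S|}$ has orthonormal rows and $p<k\le|S|$, then some set $T$ of at most $k$ columns satisfies
$$\mathbf Q_T\mathbf Q_T^\top\succeq\left(\frac{1-\sqrt{p/k}}{1+\sqrt{|S|/k}}\right)^2\mathbf I.$$

Choose $\mathbf Q$ with the same kernel as $a\mapsto(\mathbf R_wa,\operatorname{diag}\mathbf L(a))$, so that $p\le\operatorname{rank}\mathbf R_w+N$. Take $k=p+r$. The ratio in parentheses is at least $r/(4\sqrt{ks})\ge1/\beta$, where $\beta=4s/r$. If $p+r>|S|$, take $T=S$ instead. In both cases, every $a\in\mathbb R^S$ has a replacement $a'$ supported on $T$ with
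$$\mathbf R_wa'=\mathbf R_wa,\qquad \operatorname{diag}\mathbf L(a')=\operatorname{diag}\mathbf L(a),\qquad \|a'\|_2\le\beta\|a\|_2. \tag{6}$$

Let $z^0$ be the replacement of $w$. Choose a basis $B\subseteq T$ whose columns span the largest volume, and put $u^0=z^0_{S\setminus B}$. Then $z^0=z(w,u^0)$ and $|T\setminus B|\le N+r\le2r$.

By Cramer's rule, each column in $T$ has coefficients of magnitude at most $1$ in this basis. By (6), each column in $S$ has coefficients of magnitude at most $\beta\sqrt s$. Hence $\|\partial z/\partial u_e\|_2\le1+\beta s\le8N^3$. It follows that $\|z\|_2\le\beta\sqrt s+1\le\rho$ throughout the box $\|u-u^0\|_\infty\le N^{-6}$.

**Step 2: few roots.** Restrict $\Phi$ and $\Psi$ to the line $u(t)=u^0+t(w_{S\setminus B}-u^0)$. We claim that each has at most $r$ roots in $|t|<1$, counted with multiplicity. This is clear if $r\ge\ell$, so assume (5).

We have $\mathbf W(u(t))=(1-t)\mathbf W(u^0)$. The roots of $\Psi$ are therefore $1-1/\mu$, where $\mu$ runs over the nonzero eigenvalues of $\mathbf W(u^0)$. By Lemma 2(a), the roots of $\Phi$ are among these. The eigenvalues $\mu$ are real, since $\mathbf C_k$ is positive definite on $\mathcal U$. A root lies in $|t|<1$ exactly when $\mu>1/2$.

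Let $\boldsymbol\Delta=\mathbf L(w-z^0)$. By Sylvester's law of inertia, the number of eigenvalues of $\boldsymbol\Delta\mathbf C_k$ above $1/2$ equals the number of negative eigenvalues of $\mathbf L(w)-\lambda_k\mathbf I-2\boldsymbol\Delta$ on $\mathcal U$. This is at most the number of eigenvalues of $\mathbf L(2z^0-w)$ below $\lambda_K$, and hence at most
$$\frac{\|\mathbf L(2z^0-w)-\bar\lambda\mathbf I\|_F^2}{(\bar\lambda-\lambda_K)^2}\le\frac{(2\beta+1)^2\|\mathbf L(w)-\bar\lambda\mathbf I\|_F^2}{(\bar\lambda-\lambda_K)^2}\le\frac rK.$$
The first inequality holds because the two Laplacians have the same diagonal and $\|2z^0-w\|_2\le(2\beta+1)\|w\|_2$. The second is (5). Summing over $k$ proves the claim.

**Step 3: a large derivative of low order.** Let $f(t)=\sum_jf_jt^j$ be either restricted polynomial. Write
$$f(t)=c\,g(t)\prod_{i=1}^{\ell'}(1-t/t_i),$$
where $|t_i|\ge1$ and $g$ is monic of degree $r'\le r$ with its roots in the open unit disc. Since $f(1)=1$, we have $|c|\ge2^{-\ell}$. Comparing coefficients of $t^{r'}$ in $cg=f\prod_i(1-t/t_i)^{-1}$ gives
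$$|c|\le\binom{\ell'+r'}{r'}\max_{j\le r}|f_j|\le2^\ell\max_{j\le r}|f_j|.$$
Thus $|f^{(j)}(0)|\ge4^{-\ell}$ for some $j\le r$. Also $\|w-z^0\|_1\le(1+\beta)s\le N^4$. By the chain rule, each of $\Phi$ and $\Psi$ has a partial derivative of order at most $r$ whose magnitude at $u^0$ is at least $4^{-\ell}N^{-4r}$.

**Step 4: rounding.** Let $X$ consist of $T\setminus B$ and the variables in these two derivatives, so $|X|\le4r$. Restrict to vectors in the box that are supported on $X$. The restriction of $\Psi$ is a nonzero polynomial.

By Markov's inequality for polynomials, one differentiation increases the maximum modulus on this box by a factor of at most $\ell^2N^6\le N^{10}$. Therefore $\max|\Phi|\ge4^{-\ell}N^{-14r}$. By the same inequality, $|\Phi|$ is at least half its maximum on some subcube of side $N^{-13}$.

That subcube contains a product grid in $(N^{-16}\mathbb Z)^X$ with at least $N^3>\ell$ values in each coordinate. The polynomial $\Psi$ cannot vanish on the whole grid, so some grid point has all the required properties. ∎

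The next lemma is a bound of the maximal leakage type [12]. It holds for an arbitrary law of the edge set.

**Lemma 4.** *Let $S$ be a random edge set carrying weights as in A1. Suppose $\varphi\ge0$ is measurable and $\mathbb E\,\varphi(S,\theta_0)\le1$ for every fixed $\theta_0$. Then*
$$\mathbb E\big[\varphi(S,\theta(w))\,\mathbb 1\{\text{admissible}\}\big]\le e^\Gamma,\qquad \Gamma=\ell\ln\frac{CbN^2s^2}{r\ell^2}+Cr\ln N.$$

*Proof.* A *label* $\omega=(B,u,J)$ consists of:

- a set $B$ of at most $\ell$ node pairs;
- a vector $u$ on the other pairs, with at most $4r$ nonzero entries, all in $N^{-16}\mathbb Z\cap[-\rho,\rho]$;
- a set $J\subseteq\{1,\dots,N\}$ of size $K-1$.

There are at most $(eN^2/\ell)^\ell N^{Cr}$ labels. For $\zeta\in\mathbb R^B$, let $\Theta_\omega(\zeta)$ list the eigenpairs of $\mathbf L(\zeta)+\mathbf L(u)$ in the positions $J$ of its ordered spectrum. Give it a fixed default value if one of them is not simple. The map $\Theta_\omega$ does not depend on $S$.

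Let $\Omega_{S,\omega}$ be the set of generic $w\in(0,1]^S$ for which $B\subseteq S$ is a basis, $u$ is supported in $S\setminus B$, the conclusions of Lemma 3 hold, and $\theta(w)=\Theta_\omega(z_B(w,u))$. By Lemmas 2(b) and 3, these sets cover all generic admissible weights.

Fix $S$, $\omega$ and $w_{S\setminus B}$. On the corresponding slice of $\Omega_{S,\omega}$, the map $w_B\mapsto z_B$ is injective. Indeed, $z_B$ determines $\theta(w)$, and the equations $\mathbf L(w)\mathbf P_k=\lambda_k\mathbf P_k$ then determine $w_B$. The map is smooth near the slice, its Jacobian is bounded below by Lemma 3, and $w_B$ has density at most $b^\ell$. Changing variables and averaging over $w_{S\setminus B}$ gives
$$\mathbb E\big[\varphi(S,\theta(w))\mathbb 1\{w\in\Omega_{S,\omega}\}\mid S\big]\le2(4b)^\ell N^{14r}\int_{\|\zeta\|_2\le\rho}\varphi(S,\Theta_\omega(\zeta))\,d\zeta .$$

After averaging over $S$, the integrand is at most $1$. The ball has dimension at most $\ell\le\rho^2$, so its volume is at most
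$$(2\pi e\rho^2/\ell)^{\ell/2}\le\big(Cs^2/(r\ell)\big)^\ell.$$
Summing over the labels proves the lemma. ∎

**Lemma 5.** *Suppose A1 and A2 hold and $K\le d$. For fixed $\varepsilon\in(0,1)$, let $s=\lceil dN\rceil$ and $r=\lceil\varepsilon s\rceil$. Then $\mathcal G$ is admissible w.h.p.*

*Proof.* W.h.p. the graph is connected and has at most $s$ edges. Let $\bar\lambda=d\,\mathbb E[w_e]\le d$, and fix $\xi\ge81/\varepsilon^3$. Since $\mathbb E\|\mathbf L-\bar\lambda\mathbf I\|_F^2\le2dN$, we have
$$\|\mathbf L-\bar\lambda\mathbf I\|_F^2\le\xi dN \tag{7}$$
with probability at least $1-2/\xi$.

Let $X=\{i:\mathbf D_{ii}\le\bar\lambda-(\xi+2)\sqrt d\}$. Each weighted degree is a sum of independent variables in $[0,1]$, with mean $\bar\lambda$ and variance $(1-o(1))d\,\mathbb E[w_e^2]$. Two degrees share only one summand. By the Berry–Esseen theorem, the events $i\in X$ have a common positive limiting probability and pairwise covariances $o(1)$, uniformly. Chebyshev's inequality then gives $|X|\ge2K$ w.h.p., because $K=o(N)$.

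We have $\|\mathbf A_{XX}\|_F^2\le\sum_{i\in X}\mathbf D_{ii}\le d|X|$. So at least $3|X|/4\ge K$ eigenvalues of $\mathbf A_{XX}$ are at least $-2\sqrt d$. On the span of their eigenvectors, the Rayleigh quotient of $\mathbf L$ is at most $\bar\lambda-\xi\sqrt d$. Hence $\bar\lambda-\lambda_K\ge\xi\sqrt d$.

Together with (7), this implies (5). Since $\xi$ can be arbitrarily large, the lemma follows. ∎

**Proof of Theorem 1 and Corollary 1.** In the ideal case put $K'=K$ and $\kappa=0$. In the non-ideal case put $\kappa=M(\eta HR)^2/(2\sigma^2)$. We may assume $K'\le d/2$, since otherwise the bound exceeds $1$.

Let $p_2=\binom n2/\binom N2$ and $\bar s=\mathbb E|\mathcal E_o|=p_2dN/2$, which diverges. Disjoint pairs have nonpositively correlated membership in $\mathcal E_o$, so
$$\operatorname{Var}|\mathcal E_o|\le\bar s+Nd^2(n/N)^3=o(\bar s^2). \tag{8}$$
Outputs with $|\widehat{\mathcal E}|>\bar s\sqrt{\ln N}$ contribute at most $2/\sqrt{\ln N}$ to $\mathbb E[F_1]$. We replace them by the empty set.

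Let $Y$ collect the signals at all nodes, and define
$$g_e(Y)=\mathbb P(e\in\widehat{\mathcal E}\mid Y)/p_2\in[0,1].$$
Then $\sum_eg_e\le dN\sqrt{\ln N}$. The number $Z=|\widehat{\mathcal E}\cap\mathcal E_o|$ of correct edges satisfies $\mathbb EZ=p_2\,\mathbb E\sum_{e\in\mathcal E}g_e(Y)$.

Put $\tau=\ln(1/\max_eq_e)=(1-o(1))\ln(N/d)$ and
$$\psi(S,Y)=\tau\sum_{e\in S}g_e(Y)-\sum_eg_e(Y).$$
For fixed $Y_0$, independence of the edges and the inequality $q_e(e^{\tau g}-1)\le g$ on $[0,1]$ give $\mathbb Ee^{\psi(\mathcal E,Y_0)}\le1$.

Let $Q_\theta$ be the law of the signals in A3 given $\theta$, with the noise added in the non-ideal case. Then $\varphi(S,\theta)=\int e^{\psi(S,Y)}\,dQ_\theta(Y)$ satisfies the hypothesis of Lemma 4.

Take $r,s$ as in Lemma 5. Let $\mathcal A$ be the event that $\mathcal G$ is admissible and, in the non-ideal case, $\eta_K\le\eta$. On $\mathcal A$, each stopband component has norm at most $\eta HR$. Conditioning on the excitations shows that the law of $Y$ given $\mathcal G$ has relative entropy at most $\kappa$ from $Q_\theta$. The Donsker–Varadhan inequality, Jensen's inequality and Lemma 4 now give
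$$\mathbb E[\psi\mathbb 1_{\mathcal A}]\le\kappa+\mathbb E\ln(1+\varphi\mathbb 1_{\mathcal A})\le\kappa+\Gamma+1. \tag{9}$$
By Lemma 5 and Cauchy–Schwarz, $\mathbb E[\psi\mathbb 1_{\mathcal A^c}]\le\tau\,\mathbb E[|\mathcal E|\mathbb 1_{\mathcal A^c}]=o(\tau dN)$.

Since $\ell\ln(s/\ell)\le s$,
$$\Gamma\le NK\ln(N/d)+C\varepsilon dN\ln N+O_{\varepsilon,b}(dN).$$
Dividing by $\tau dN/2$, and using $\ln(N/d)\ge\gamma\ln N$, we obtain
$$\mathbb EZ/\bar s\le2K'/d+C\varepsilon/\gamma+o(1).$$
As $\varepsilon$ is arbitrary, $\mathbb EZ/\bar s\le2K'/d+o(1)$.

Finally, $F_1\le2Z/(Z+|\mathcal E_o|)$. By (8) and concavity,
$$\mathbb E[F_1]\le\frac{2\,\mathbb EZ}{\mathbb EZ+\bar s}+o(1)\le\frac{4K'}{d+2K'}+o(1).\qquad∎$$

## Appendix C: Proof of Theorem 2

Peled and Peleg [13] proved that a random graph with $\ln N\ll d\ll\sqrt N$ is generically rigid up to dimension $(1/2+o(1))d$. We need an independence statement for a particular, nongeneric configuration. The closure argument below follows [13, 14], and random orderings are used similarly in [15].

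**Lemma 6.** *Let $\ln N\ll d\ll N$, fix $\alpha\in(1/2,1)$, and put $k=\lceil\alpha d\rceil$. Let $\mathbf X\in\mathbb R^{N\times k}$ be fixed, with any $k+1$ rows affinely independent. Let $S=S_1\cup S_2$, where $S_1$ is fixed with maximum degree $o(d)$ and $S_2$ is Erdős–Rényi with edge probability $(1-o(1))d/N$. Then w.h.p.*
$$\dim\{a\in\mathbb R^S:\mathbf L(a)\mathbf X=\mathbf 0\}<\lceil\ln N\rceil.$$

*Proof.* Associate with each pair $ij$ the vector $(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top\mathbf X$. Rank and dependence refer to these vectors. The *closure* of $S$ consists of the pairs whose vectors lie in the span of those of $S$.

By the matrix Bernstein inequality [16], the unweighted adjacency matrix $\mathbf A_0$ of $S$ satisfies, w.h.p.,
$$\|\mathbf A_0-(d/N)\mathbf 1\mathbf 1^\top\|_2=o(d). \tag{10}$$
In particular, $|S|=(1/2+o(1))dN$. We first derive two deterministic consequences of (10).

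*Every dependence is large.* By affine independence, the support of a nonzero dependence has minimum degree at least $k+1$ on its node set $U$. By (10), $k|U|\le d|U|^2/N+o(d)|U|$. Hence $|U|\ge(\alpha-o(1))N$, and the support has at least $(\alpha^2-o(1))dN/2$ edges.

*The closure is small.* Repeatedly delete from the closure any node of degree below $\sqrt{dN}$. This removes $o(N^2)$ pairs. Let $U$ be the remaining set, and suppose $|U|\ge N/2$.

In a random ordering of $U$, a node has fewer than $k$ earlier neighbors in the closure with probability at most $k/\sqrt{dN}=o(1)$. Fix an ordering with $o(N)$ such nodes, and list the nodes outside $U$ last. By (10), all but $o(N)$ of the latter have at least $(1/2-o(1))d$ neighbors in $U$.

For each node, select as many closure edges to earlier nodes as possible, up to $k$. The selected edges are independent, since the last node of any dependence would have degree at most $k$. The rank is therefore at least
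$$\alpha d|U|+(N-|U|)d/2-o(dN)>|S|,$$
which is impossible. So $|U|<N/2$, and the closure has at most $(1/4+o(1))\binom N2$ pairs.

*Comparison.* Delete $j=\lceil\ln N\rceil$ random edges of $S\setminus S_1$, one at a time. Let $\mathcal B$ be the event that (10) holds and the rank does not change.

Suppose (10) holds and the nullity is at least $j$. A dependence is then present before each deletion, and the deleted edge belongs to it with probability at least $\alpha^2-o(1)$. Such a deletion preserves the rank. Thus $\mathbb P(\mathcal B\mid S)\ge(\alpha^2-o(1))^j$.

Conversely, given the remaining graph, the deleted edges form a uniformly random $j$-subset of its non-edges. On $\mathcal B$ they all lie in its closure, which equals the closure of $S$. Hence $\mathbb P(\mathcal B)\le(1/4+o(1))^j$.

The nullity is therefore at least $j$ with probability at most $o(1)+(1/(4\alpha^2)+o(1))^j=o(1)$. ∎

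**Lemma 7.** *Let $w$ be generic on a connected $S$, with $\nu_S(K-2)=0$. Let $w'\in\mathbb R^{S'}$ with $|S'|\le|S|$. If $\lambda_2,\dots,\lambda_K$ are simple eigenvalues of $\mathbf L(w')$ with projectors $\mathbf P_2,\dots,\mathbf P_K$, then $\mathbf L(w')=\mathbf L(w)$.*

*Proof.* Let $\mathbb K$ be the field generated by $\lambda_k$ and the entries of $\mathbf P_k$ for $2\le k\le K-1$. Consider the linear system
$$\mathbf L(a)\mathbf P_k=\lambda_k\mathbf P_k,\qquad 2\le k\le K-1. \tag{11}$$
Its coefficients lie in $\mathbb K$, and $w$ is its unique solution on $S$. Hence $\mathbb K=\mathbb Q(w,\lambda_2,\dots,\lambda_{K-1})$, which has transcendence degree $|S|$.

Suppose (11) has more than one solution on $S'$. Then some solution $w''$ arbitrarily close to $w'$ has an entry transcendental over the countable field $\mathbb K$. The eigenvalues in (11) remain simple for $\mathbf L(w'')$, so every element of $\mathbb K$ is algebraic over $\mathbb Q(w'')$. Thus $\mathbb Q(w'')$ has transcendence degree greater than $|S|$. This is impossible, because $w''$ has at most $|S|$ entries.

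So $w'$ is the unique solution on $S'$, and its entries lie in $\mathbb K$. For $j>K$, Lemma 1(a) gives an automorphism that exchanges the eigenpairs $K$ and $j$ and fixes $\mathbb K$. Applying it to $\mathbf L(w')\mathbf P_K=\lambda_K\mathbf P_K$ gives $\mathbf L(w')\mathbf P_j=\lambda_j\mathbf P_j$. The two Laplacians therefore agree on an eigenbasis. ∎

**Proof of Theorem 2.** We may assume $\varepsilon<1/2$. Let $q=\min q_{ij}-2\ln N/N$. Write $\mathcal E=S_1\cup S_2$ as a union of independent random graphs, where $S_2$ has edge probability $q$ and $S_1$ has edge probabilities $(q_{ij}-q)/(1-q)\ge2\ln N/N$.

The expected degrees in $S_1$ are $o(d)$. W.h.p. it has maximum degree $o(d)$ and contains a Hamilton path [17]. Condition on $S_1$ and number the nodes along this path.

The unit-weight path has simple spectrum, and its $(j+1)$-th eigenvector is proportional to $\big(\cos(j\pi(i-\frac12)/N)\big)_i$. This is a polynomial of degree exactly $j$ in the distinct numbers $\cos(\pi(i-\frac12)/N)$. Put $\alpha=(1+\varepsilon)/2$ and $k=\lceil\alpha d\rceil$. By the Vandermonde determinant, the eigenvectors $2,\dots,k+1$ of the path form a matrix $\mathbf X$ as in Lemma 6.

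Lemmas 6 and 1(b) give $\nu_{\mathcal E}(k)<\lceil\ln N\rceil$ w.h.p. Since $K-2\ge k+\lceil\ln N\rceil$, Lemma 1(c) gives $\nu_{\mathcal E}(K-2)=0$. Lemma 7 proves the first assertion.

For the second, the infinite signal sequence almost surely determines the covariance $\sum_{k\le K}h(\lambda_k)^2\mathbf P_k$, and hence $\theta(w)$. The sparsest graph with these simple eigenpairs equals $\mathcal G$ w.h.p. There are finitely many edge sets. By martingale convergence, the success probability of the maximum a posteriori estimator from $M$ signals tends to the optimal success probability given the infinite sequence. ∎

## Appendix D: Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Let $\bar\lambda=d\,\mathbb E[w_e]$. The nonzero eigenvalues of $\mathbb E\mathbf L$ are $(1-a)\bar\lambda+o(1)$, with multiplicity $K-1$, and $\bar\lambda+o(1)$. The matrix Bernstein inequality gives, w.h.p.,
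$$\|\mathbf L-\mathbb E\mathbf L\|_2=O(\sqrt{d\ln N})=O(a^2d).$$
Hence $\lambda_N/\lambda_2=1+O(a)$, and every node has $\mathbf D_{ii}=O(d)$ and $\mathbf D_{ii}-\lambda_K\ge a\bar\lambda/2$.

The eigenvector equation reads $(\mathbf D_{ii}-\lambda_k)\mathbf e_i^\top\mathbf v_k=(\mathbf A\mathbf e_i)^\top\mathbf v_k$. Bessel's inequality and $\|\mathbf A\mathbf e_i\|_2^2\le\mathbf D_{ii}$ give
$$\|\mathbf V_K^\top\mathbf e_i\|_2^2\le\frac{4\mathbf D_{ii}}{a^2\bar\lambda^2}=O\big((\ln N)^{-3/2}\big).$$
Since $\ln(K/\delta)=O(\ln\ln N)$, the right side of (1) is $o(1/\ln N)$. ∎

**Proof of Proposition 2.** Take $s=N^2$ and $r=\ell$. Every connected graph is then admissible, and $\Gamma=O(NK\ln N)$. The probability of being disconnected is exponentially small in $N$.

Define $g_e(Y)=\mathbb P(e\in\widehat{\mathcal E}\mid Y)/p_2$ as in Appendix B, and put
$$\psi(S,Y)=\tau\sum_eg_e(Y)\big(\mathbb 1\{e\in S\}-q_e\big)-\frac{\tau^2N^2}{16},\qquad \tau=\sqrt{K\ln N/N}.$$
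Hoeffding's lemma gives $\mathbb Ee^{\psi(\mathcal E,Y_0)}\le1$ for fixed $Y_0$, so (9) applies with $\kappa=0$. Therefore
$$\mathbb E\sum_eg_e(Y)\big(\mathbb 1\{e\in\mathcal E\}-q_e\big)\le\frac{\Gamma+1}\tau+\frac{\tau N^2}{16}+o(1)=O(\tau N^2).$$
Multiplying by $p_2$ completes the proof. ∎
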